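\documentclass[twocolumn,prl,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\an}[1]{\langle{#1}\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Sf}{S_{\rm fix}}
\newcommand{\Sm}{S_{\rm mean}}

\begin{document}

\title{Speed Limits for Rapid Measurement using Unitary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system is prepared in one of $d$ equally likely eigenstates of an observable with equally spaced eigenvalues, and is read out by a diffusive measurement. For $d\ge9$ we prove that unitary feedback on the system can multiply the decay rate of the error probability by $(d^2-1)/3$ and no more. We also find the optimal factor exactly for $d=3,5,7$, and to within $0.2\%$ for $d=4,6,8$. For the mean time to reach a small error the optimal factor is $d(2d-1)/6$. For a register of $n\ge2$ separately monitored qubits the two factors are $8n/9$ and $n2^{n-1}/(2^n-1)$. The results hold at every nonzero detector efficiency.
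\end{abstract}

\maketitle

Feedback applied during a continuous measurement can hasten the purification of a quantum system~\cite{Jac,CJ}. Combes, Wiseman and Jacobs~\cite{CWJ} showed that it can also hasten the identification of the initial state. Their locally optimal algorithm permutes $d$ levels according to their current probabilities. They bounded its speed-up of the mean log-infidelity between $(d/2)^2$ and $(d-1)^2$, inferred the same for the mean measurement time, and suggested that the algorithm might be globally optimal. For the average error at a fixed time they had only simulations. Open-loop permutations were later found to give the same scaling of the log-infidelity~\cite{CWS,CDW}, and Tilloy computed their exact speed-up for a register~\cite{Til}. Recently Liu {\em et al.}~\cite{Liu} used $\det\rho$ to bound the decay of the mean impurity under any Hamiltonian feedback. For permutation protocols their result caps the fixed-time speed-up at $d(d+1)/3$.

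Here we determine how fast such a measurement can be made, allowing all unitary feedback on the system (but no ancillas). For $d\ge9$ the optimal fixed-time speed-up is $(d^2-1)/3$, and a simple permutation rule attains the optimal error to within a constant factor. The same rule gives the optimal mean-time speed-up, $d(2d-1)/6$. The rule of Ref.~\cite{CWJ}, applied periodically, is also optimal for the mean time, but its fixed-time speed-up grows only as $d^{4/3}$. With permutations alone the task is a classical controlled test. Our mean-time constant is then the one given by Chernoff's theory~\cite{Che}; what we add there is that these two rules attain it and that coherent control cannot improve it. For a fixed horizon the classical bounds of Ref.~\cite{NAV} do not meet in general. The closest exact result we know is Berlekamp's zero-rate exponent for the binary symmetric channel with feedback~\cite{Ber}.

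The measurement of an observable $X$ with strength $\gamma$ and efficiency $0<\eta\le1$ is described by~\cite{JS,BG}
\begin{equation}\label{sme}
\dd\rho=2\gamma\,{\cal D}[X_t]\rho\,\dd t+\sqrt{2\eta\gamma}\,{\cal H}[X_t]\rho\,\dd W ,
\end{equation}
where ${\cal D}[X]\rho=X\rho X-\frac12\{X^2,\rho\}$ and ${\cal H}[X]\rho=\{X,\rho\}-2\Tr[X\rho]\rho$. A {\em protocol} chooses a unitary $U_t$ as a predictable function of the record, and $X_t=U_t^\dagger XU_t$. There is no limit on the speed of the control. From now on the unit of time is $1/(8\eta\gamma)$, so that the record obeys $\dd y=\Tr[X_t\rho]\,\dd t+\dd W$. The eigenvalues of $X$, which we call levels, are $-R,-R+1,\dots,R$, and we put
\[
D=2R=d-1,\qquad v=\Tr[X^2]/d=(d^2-1)/12 .
\]

The system starts in a uniformly random eigenstate $|i\rangle$ of $X$. Let $\Delta(t)$ be the posterior probability that the best guess of the label $i$ is wrong. For permutation protocols this is the infidelity of Ref.~\cite{CWJ}. Let $T$ be the first time at which $\Delta\le\epsilon$. As Wiseman and Ralph stressed~\cite{WR}, the averages $\an{\Delta(t)}$ and $\an T$ are different figures of merit. Without feedback the hardest task is to separate two adjacent levels, which gives $\ln\an{\Delta(t)}\sim-t/8$ and $\an T\sim2\ln(1/\epsilon)$. The optimal speed-ups are therefore
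\begin{align*}
\Sf&=\lim_{t\to\infty}-\frac8t\ln\,\inf\an{\Delta(t)},\\
\Sm&=\lim_{\epsilon\to0}\frac{2\ln(1/\epsilon)}{\inf\an T},
\end{align*}
with the infima taken over all protocols. The speed-ups of a single protocol are defined by omitting the infima. Where we give only bounds or estimates, they apply to both the upper and the lower limit.

An {\em ordering} acts at times $0,h,2h,\dots$. It ranks the labels by decreasing posterior probability and moves them to a fixed list of levels. Measured from the lowest level, the two lists we need are
\begin{align*}
\text{L-ordering:}&\quad 0,\ d-1,\ d-2,\ d-3,\ \dots,\ 1,\\
\text{Z-ordering:}&\quad 0,\ d-1,\ d-2,\ 1,\ d-3,\ 2,\ \dots
\end{align*}
The first is that of Ref.~\cite{CWJ}. The second zigzags inward, so that the leading rivals of the best guess are also separated from one another. Below, $c$ and $C$ are positive constants that do not depend on $t$ or $\epsilon$.

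\begin{theo}\label{main}
Let $d\ge3$, $0<\eta\le1$ and $h>0$.

(i) For $d\ge9$ every protocol has $\an{\Delta(t)}\ge ce^{-vt/2}$, with $c$ depending only on $d$, while Z-ordering has $\an{\Delta(t)}\le Ce^{-vt/2}$. Hence
\[
\Sf=(d^2-1)/3 .
\]

(ii) For $d=3,5,7$ the values of $\Sf$ are $25/9$, $135/16$ and $1316/81$. For $d=4,6,8$ it lies in $[5.355,5.364]$, $[12.011,12.013]$ and $[21.058,21.059]$ respectively. In all six cases it exceeds $(d^2-1)/3$.

(iii) $\Sm=d(2d-1)/6$, and both orderings attain this value.

(iv) The fixed-time speed-up of L-ordering is $(6d^2)^{2/3}[1+o(1)]$ as $d\to\infty$.
\end{theo}

We begin the proof with the linear form of Eq.~(\ref{sme})~\cite{JS,BG}. Let $\E$ refer to a measure under which $y$ and an unobserved process $y'$ are independent Wiener processes, and let $\E'$ average over $y'$ alone. Define the invertible matrix $K$ by $K(0)=I$ and
\[
\dd K=\Big[\frac{X_t}2\,\dd y+{\rm i}\sqrt{\frac{1-\eta}{4\eta}}X_t\,\dd y'-\frac{X_t^2}{8\eta}\,\dd t\Big]K .
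\]
The unnormalized conditional state is $\E'[K\rho(0)K^\dagger]$, and It\^o's rule gives $\dd(K^\dagger K)=K^\dagger X_tK\,\dd y$. The likelihood of label $i$ is $L_i=e^{\ell_i}=\E'\langle i|K^\dagger K|i\rangle$. It satisfies
\begin{equation}\label{ell}
\dd\ell_i=x_i\,\dd y-\tfrac12x_i^2\,\dd t,\qquad |x_i|\le R,
\end{equation}
where $x_i$ is the mean of $X_t$ given the record and the label $i$. We write $\E_i$ for the expectation given $i$, under which $\dd y=x_i\dd t+\dd W$. With $L_{(1)}\ge L_{(2)}\ge\cdots$ denoting the sorted likelihoods, $\an\Delta=d^{-1}\E\sum_{k\ge2}L_{(k)}$. This is nonincreasing in $t$, and
\begin{equation}\label{second}
d^{-1}\,\E L_{(2)}\le\an\Delta\le\E L_{(2)} .
\end{equation}

For a set $J$ of $k$ labels, let $G_J$ be the corresponding principal minor of $K^\dagger K$, and let $\Pi$ project onto the span of the vectors $K|j\rangle$, $j\in J$. It\^o's rule gives
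\begin{equation}\label{minor}
\dd\ln G_J=\Tr[\Pi X_t]\,\dd y-\tfrac12\Tr[(\Pi X_t\Pi)^2]\,\dd t .
\end{equation}
By the inequalities of H\"older and Hadamard, and then that of Jensen,
\begin{equation}\label{had}
\prod_{j\in J}L_j^{1/k}\ge\E'G_J^{1/k}\ge\exp\big(k^{-1}\E'\ln G_J\big).
\end{equation}
When $J$ contains all the labels, $\Pi=I$. Every protocol therefore satisfies
\begin{equation}\label{det}
\bar\ell(t):=\frac1d\sum_i\ell_i(t)\ge-\frac{vt}2 ,
\end{equation}
with equality for permutations. This is the counterpart for likelihoods of the determinant law in Ref.~\cite{Liu}.

Equation~(\ref{det}) does not by itself give a sharp bound on $L_{(2)}$, because the leading label may run ahead of the rest. We therefore use it only up to a stopping time, after which we ask the runner-up to overtake the leader. Finishing with two contenders is an idea familiar from feedback coding~\cite{Ber}. For $0<a\le\frac12$ define
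\[
f_a=a\ell_{(1)}+(1-a)\ell_{(2)},\qquad p(a)=D^2a(1-a),
\]
and let $f_a^J$ be the same expression with the ranks taken inside $J$. Note that $f_{1/k}$ is at least the mean of any $k$ of the $\ell_i$.

\begin{lemma}\label{end}
For every protocol, every $t$, every $0<a\le\frac12$ and every set $J$ of at least two labels, there is a stopping time $\sigma\le t$ of the record such that, with $\tau=t-\sigma$,
\[
\E L_{(2)}(t)\ge c\,\E\,\frac{\exp[f_a^J(\sigma)-p(a)\tau/2]}{\sqrt{1+\tau}} .
\]
The constant $c$ depends only on $D$.
\end{lemma}

\begin{proof}
Let $g\ge0$ be the gap between the two largest log-likelihoods in $J$. It is continuous and starts at zero. Hence there is a first time $\sigma\le t$ at which $g=(\frac12-a)D^2(t-\sigma)$. Condition on the record up to $\sigma$, and let $i$ and $j$ be the leader and runner-up in $J$ at that time. We have $L_{(2)}\ge\min(L_i,L_j)$, and the conditional mean of this minimum at time $t$ is
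\[
L_j(\sigma)\,\E_j\min\{1,e^{\ell_i(t)-\ell_j(t)}\}.
\]
Under $\E_j$, Eq.~(\ref{ell}) and the Dambis--Dubins--Schwarz time change~\cite{RY} give $\ell_i(t)-\ell_j(t)=g(\sigma)+B_s-s/2$. Here $B$ is a Brownian motion, evaluated at the stopping time $s=\int_\sigma^t|x_i-x_j|^2\le D^2\tau$. The process $\min\{1,e^{g(\sigma)+B_s-s/2}\}$ is a bounded supermartingale in $s$, so replacing $s$ by $D^2\tau$ cannot raise its mean. The conditional mean is thus at least $L_j(\sigma)$ times
\[
\Pr[B_{D^2\tau}\ge aD^2\tau]\ge c\,e^{-a^2D^2\tau/2}/\sqrt{1+\tau}.
\]
Finally, at time $\sigma$ we have $\ell_j=f_a^J-ag$ and $ag+a^2D^2\tau/2=p(a)\tau/2$.
\end{proof}

Take $a=1/d$ and let $J$ contain all the labels. Then $f_a(\sigma)\ge-v\sigma/2$ by Eq.~(\ref{det}), so
\[
\E L_{(2)}(t)\ge ce^{-vt/2}\inf_{\tau\ge0}\frac{e^{[v-p(1/d)]\tau/2}}{\sqrt{1+\tau}} .
\]
The infimum is positive when $p(1/d)<v$. This condition reads $12(d-1)^2<d^2(d+1)$, and it holds for $d\ge9$. The lower bound in part (i) follows.

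Next we analyze permutation feedback. If label $i$ is held at level $x_i$ for one period, $\ell_i$ changes by $\delta_i=x_i\,\delta y-x_i^2h/2$. For any probability vector $w$, a Gaussian integral gives $\E e^{w\cdot\delta}=e^{-h\Var(w)/2}$, where
\[
\Var(w)=\sum_iw_ix_i^2-\Big(\sum_iw_ix_i\Big)^2
\]
is concave in $w$. To use this identity we smooth $f_a$, following the extremal shift method of differential games~\cite{KS}. For large $M$ put
\[
\phi(\ell)=\min_{z\in\mathbb R^d}\Big[f_a(z)+\frac{|\ell-z|^2}{2M}\Big],\qquad w=\frac{\ell-z}M ,
\]
where $z$ in the second formula is a measurably chosen minimizer. Since $f_a$ is 1-Lipschitz, $\ell_{(2)}-M/2\le\phi\le f_a$.

\begin{lemma}\label{step}
The vector $w$ is a probability vector with entries at most $1-a$. If $z$ has a unique largest entry $z_i$, then $w_i=a$. Otherwise all $w_j\le a$, and $w_j=0$ unless $z_j$ is maximal. For any assignment of levels during the next period,
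\begin{equation}\label{drift}
\E[e^{\phi(\ell+\delta)}\,|\,\ell]\le e^{\phi(\ell)-h\Var(w)/2+\varepsilon_M},
\end{equation}
where $\varepsilon_M\to0$ as $M\to\infty$, uniformly in $\ell$ and in the assignment.
\end{lemma}

\begin{proof}
By minimality, the one-sided derivative of $f_a$ at $z$ in any direction $e$ is at least $w\cdot e$. The directions $\pm(1,\dots,1)$ give $\sum_jw_j=1$, and monotonicity of $f_a$ gives $w_j\ge0$. Raising one entry slightly raises just one sorted entry, so $w_j\le1-a$. A unique largest entry has two-sided derivative $a$. If the maximum is tied, raising a maximal entry has derivative $a$, and raising any other entry has derivative $0$. This proves the claims about $w$.

Using the same $z$ at $\ell+\delta$ gives $\phi(\ell+\delta)\le\phi(\ell)+w\cdot\delta+|\delta|^2/2M$. As $|\delta|\le C(1+|\delta y|)$, dominated convergence yields Eq.~(\ref{drift}).
\end{proof}

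Suppose that the levels are always assigned so that $\Var(w)\ge A$. Iterating Eq.~(\ref{drift}) and using Eq.~(\ref{second}) then gives a fixed-time speed-up of at least
\begin{equation}\label{ach}
4A-8\varepsilon_M/h .
\end{equation}

To evaluate the variance, index the labels by rank. Let $u_k$ be the uniform distribution on the first $k$ ranks, and let $\mu_k$ and $v_k$ be the mean and variance of their levels. The nonincreasing probability vectors form the simplex with vertices $u_1,\dots,u_d$. Both orderings have $\mu_k\ge0$ for $k\ge2$. In Z-ordering with $k\ge2$, the remaining $r=d-k$ levels are consecutive. Their centre is $\chi=0$ for even $k$ and $\chi=-\frac12$ for odd $k$. Splitting the total variance gives $v\,d=kv_k+r(r^2-1)/12+r\chi^2d/k$, and so
\begin{equation}\label{vk}
v_k-v=r\Big[\frac{d+r}{12}-\frac{\chi^2d}{k^2}\Big]\ge r\Big[\frac d{18}+\frac r{12}\Big].
\end{equation}

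Now take $a=\frac12$ and $d\ge9$. Then $f_a$ is convex, so $\phi$ is convex, symmetric and differentiable with gradient $w$. Hence $w$ is nonincreasing in the rank, and $w_1\le\frac12$ by Lemma~\ref{step}. Such vectors form a polytope. Its vertices are the $u_k$ with $k\ge2$ and, for each $k\ge3$, one point $\theta u_1+(1-\theta)u_k$ with $0<\theta<\frac12$. At the latter points
\begin{align}
\Var&=(1-\theta)v_k+\theta(1-\theta)(R+\mu_k)^2\nonumber\\
&>(1-\theta)v_k+\theta v,\label{vert}
\end{align}
because $R^2/2>v$. For Z-ordering, Eqs.~(\ref{vk}) and (\ref{vert}) show that $\Var>v$ at every vertex except $u_d$, where $\Var=v$. By concavity $\Var(w)\ge v$ throughout the polytope. Moreover $\Var(w)\ge v+c$, with $c$ independent of $M$, whenever some entry of $w$ equals $0$ or $\frac12$.

If no entry equals $0$ or $\frac12$, Lemma~\ref{step} forces all entries of $z$ to be equal. Then $\ell=z+Mw$ gives $\phi-\bar\ell\le M/2$. Combining the two cases, $V=e^{\phi-\bar\ell}=e^{\phi+vt/2}$ satisfies
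\[
\E V(t+h)\le e^{\varepsilon_M-hc/2}\,\E V(t)+e^{\varepsilon_M+M/2}
\]
at the sorting times. Fix $M$ so that $\varepsilon_M<hc/2$. Then $\E V$ stays bounded, so $\E L_{(2)}\le Ce^{-vt/2}$. This completes part (i), which is our main result.

L-ordering fares worse because it places the leading rivals side by side. Its variances are
\[
v_k=\frac{k-1}{k^2}\Big(d-\frac k2\Big)^2+\frac{(k-1)(k-2)}{12}.
\]
For $d^{1/2}\le k\le d^{3/4}$ this is $(d^2/k+k^2/12)[1+o(1)]$, and for all other $k\ge2$ it is at least of order $d^{3/2}$. The minimum over $k\ge2$ is therefore $v_*\sim k^2/4$, attained at some $k\sim(6d^2)^{1/3}$. By Eq.~(\ref{vert}), $\Var(w)\ge v_*$ on the polytope. Since the protocol does not depend on $M$, Eq.~(\ref{ach}) shows that its speed-up is at least $4v_*$.

For the reverse bound, fix the minimizing $k$. Let $m(t)$ be the mean of $\ell_j(t)$ over the $k$ labels ranked highest at the latest sorting time. The process $e^{m+v_*t/2}$ is a martingale between sorting times and can only jump upward at them. As $f_{1/k}\ge m$, Lemma~\ref{end} and optional stopping bound the speed-up by $4\max\{v_*,p(1/k)\}$. Since $p(1/k)\sim k^2/6$, this equals $4v_*$ for large $d$. Part (iv) follows.

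We now treat the small dimensions, starting with $4\le d\le8$. Let $\kappa$ be the smallest eigenvalue of $X^2$, which is $0$ for odd $d$ and $\frac14$ for even $d$. Put
\[
v'=\frac{v\,d-\kappa}{d-1},\qquad q(a)=ad\,v+(1-ad)v' .
\]
Then $v<v'\le v+(d+1)/12$. We use the following values of $a<1/d$; the last row is needed below.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccc}
d&4&5&6&7&8\\\hline
a&\frac2{11}&\frac5{32}&\frac{43}{308}&\frac7{54}&\frac{292}{2385}\\
4q(a)&\frac{59}{11}&\frac{135}{16}&\frac{925}{77}&\frac{1316}{81}&\frac{10045}{477}\\
a_0&\frac5{27}&\frac16&\frac3{20}&\frac{11}{81}&\frac{13}{105}
\end{array}
\]
Substitution shows that $a<a_0$ and that
\begin{equation}\label{pq}
p(a)=q(a)-\kappa\Big(\frac{1-ad}{d-1}\Big)^2 .
\end{equation}
For these dimensions, part (ii) follows once we prove $4p(a)\le\Sf\le4q(a)$.

For the upper bound let $|J|=d-1$. Then $\Tr[(\Pi X_t\Pi)^2]\le\Tr[\Pi X_t^2]\le(d-1)v'$ and $|\Tr[\Pi X_t]|\le R$. The martingale part $N_J$ of Eq.~(\ref{minor}) thus has $\E|N_J(\sigma)|\le R\sqrt t$. Applying Eq.~(\ref{had}) to the set that omits the leader, we get
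\[
\ell_{(2)}(\sigma)\ge-\frac{v'\sigma}2-\frac1{d-1}\sum_{|J|=d-1}\E'|N_J(\sigma)| .
\]
Since $f_a=ad\,f_{1/d}+(1-ad)\ell_{(2)}$, this and Eq.~(\ref{det}) give $\E[f_a(\sigma)+q(a)\sigma/2]\ge-C\sqrt t$ for every protocol. Lemma~\ref{end}, Jensen's inequality and $p(a)\le q(a)$ now give $\Sf\le4q(a)$.

For the lower bound we use the Z list of levels, but rank the labels by the weights $w$ of Lemma~\ref{step} in place of their probabilities. As $a<1/d$, that lemma forces some entry of $w$ to equal $a$. A section of the simplex on which one given entry equals $a$ has its vertices on the edges, at points
\[
w^{kl}=(1-la)u_k+la\,u_l,\qquad1\le k<l\le d .
\]
By concavity and Eq.~(\ref{ach}), it suffices to check that $\Var(w^{kl})\ge p(a)$ and to let $M\to\infty$. There are three cases.

If $2\le k\le d-2$, Eq.~(\ref{vk}) gives $v_k\ge v+d/9+1/3>v'$ and $v_l\ge v$. Hence $\Var\ge(1-la)v'+la\,v\ge q(a)$.

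If $k=d-1$, the one level left out of $u_k$ has square $\kappa$. The variance is then the right side of Eq.~(\ref{pq}).

If $k=1$, let $\Sigma_l$ and $Q_l$ be the sum and the sum of squares of the first $l$ terms of $0,d-1,d-2,1,\dots$. Then $\Var=aQ_l-a^2\Sigma_l^2$, which equals $p(a)$ for $l=2$. For $l\ge3$ it is at least $p(a)$ provided that $a\le(Q_l-D^2)/(\Sigma_l^2-D^2)$. Direct evaluation shows that the smallest of these ratios is the one with $l=d$, which is the tabulated $a_0$.

For $d=3$ we use the same protocol with $a=5/18$. The variances at $w^{12}$, $w^{13}$ and $w^{23}$ are $65/81$, $25/36$ and $13/18$, so $\Sf\ge25/9$. The upper bound needs a different argument. Here $R=1$ and $v=\frac23$. Put $\zeta_j=\ell_j+t/3$, so that $\max_j\zeta_j\ge0$ by Eq.~(\ref{det}). Fix $\lambda>1/36$ and solve
\[
F''-\tfrac13F'+\lambda F=0,\qquad F(0)=1,\quad F'(0)=0 .
\]
The ratio $\omega=F'/F$ obeys $\omega'=-(\omega-\frac16)^2-(\lambda-\frac1{36})$. It therefore increases as we move left from $0$, and reaches $1$ at some $\zeta_*<0$. Keep $F$ on $[\zeta_*,0]$, and extend it by $1$ on the right and by $F(\zeta_*)e^{\zeta-\zeta_*}$ on the left. The result is positive, nondecreasing, $C^1$ and piecewise $C^2$, with $F\le Ce^\zeta$.

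By It\^o's rule, the drift of $F(\zeta_j)$ is
\[
\tfrac12\big[x_j^2(F''-F')+\tfrac23F'\big].
\]
It vanishes for $\zeta_j\ge0$. For $\zeta_j<0$ it is at least $-\lambda F/2$, since this is true at $x_j^2=0$ and at $x_j^2=1$. The leader always has $F=1$, so $Y=\sum_jF(\zeta_j)-1$ is the sum over the other two labels. The drift of $Y$ is then at least $-\lambda Y/2$, and so
\[
2e^{-\lambda t/2}\le\E Y\le2Ce^{t/3}\,\E L_{(2)} .
\]
Thus $\Sf\le4(\frac23+\lambda)$. Letting $\lambda\to1/36$ completes part (ii).

It remains to consider the mean time. Put
\begin{equation}\label{star}
S_*=d(R^2+v)/(d-1),
\end{equation}
which equals $d(2d-1)/6$. Take any protocol with $\an T<\infty$. The actual law of the record has density $\Lambda=d^{-1}\sum_iL_i$. Under this law $\dd\ln\Lambda=x\,\dd W+x^2\dd t/2$, where $x$ is the posterior mean of the $x_i$. Hence $\an{\ln\Lambda(T)}\le R^2\an T/2$. At time $T$ we have $L_{(2)}/L_{(1)}\le\epsilon/(1-\epsilon)$, so Eq.~(\ref{det}) gives
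\[
-\frac{vT}2\le\bar\ell\le\ln\Lambda+\ln d-\frac{d-1}d\ln\frac{1-\epsilon}\epsilon .
\]
Averaging yields $\an T\ge(2/S_*)\ln(1/\epsilon)-C$ for $\epsilon\le\frac12$, with $C$ depending only on $d$.

To see that this is attained, let $\xi_2,\dots,\xi_d$ be the distances from the first level of an ordering to the later ones. Their mean square is $S_*$. We need every initial segment of this list to have mean square at least $S_*$. For L-ordering this is clear, since the distances decrease. For Z-ordering each final segment is a block of consecutive integers whose mean and variance are at most those of $\{1,\dots,d-1\}$. Its mean square is thus at most $S_*$, which gives the claim. It follows that $\sum_k\pi_k\xi_k^2\ge S_*$ for every nonincreasing probability vector $\pi$.

Given the true label $i$, set $b=\ln(d/\epsilon)$ and
\[
\psi=\sqrt b\,\ln\sum_{j\ne i}e^{(\ell_j-\ell_i)/\sqrt b}.
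\]
As a function of the differences $\ell_j-\ell_i$, this has Hessian bounded by $1/\sqrt b$, and its gradient is a probability vector ordered like the $\ell_j$. Over one period, each difference changes by an amount with mean $-h|x_j-x_i|^2/2$ and bounded second moment. The mean increment of $\psi$ is therefore at most $-hS_*/2+C/\sqrt b$ when $i$ is ranked first, and at most $C/\sqrt b$ otherwise. The probability that $i$ is not first at a sorting time $t$ is at most $\sum_{j\ne i}\E\sqrt{L_iL_j}\le(d-1)e^{-t/8}$, which is summable.

Let $N$ be the number of periods until $\psi\le-b$, so that $T\le hN$. Let $N'$ be $N$ truncated at any fixed integer. Then $\psi$ at step $N'$ is at least $-b$ minus the size of its last increment. Bounding the square of that increment by the sum of all squared increments shows that its mean size is at most $C\sqrt{\E_iN'}$. Optional stopping gives
\[
\Big(\frac{hS_*}2-\frac C{\sqrt b}\Big)\E_iN'\le b+\sqrt b\ln d+C+C\sqrt{\E_iN'} .
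\]
Removing the truncation, we find $\an T\le2b/S_*+O(\sqrt b)$. This proves part (iii) and completes Theorem~\ref{main}.

The same method applies to a register of $n$ qubits, each monitored by its own detector with the same $\gamma$ and $\eta$. Now $d=2^n$, and Eq.~(\ref{sme}) has one pair of terms for each observable $\sigma_z^{(r)}/2$, with independent noises. Feedback may apply any unitary to the whole register. The levels are the corners of the cube $\{\pm\frac12\}^n$, so that $R^2=v=n/4$ and $D^2=n$. Nearest levels are again a unit distance apart, and the speed-ups are defined as before. Equations~(\ref{ell})--(\ref{ach}) and both lemmas hold with the same proofs, once $y$ and $x_i$ are read as vectors and products are summed over $r$. Reference~\cite{CWJ} used H-ordering, which places the rivals at nonincreasing Hamming distance from the leader. It bounded the resulting speed-up between about $n/4$ and $n$.

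\begin{theo}
For a register of $n\ge2$ qubits prepared in a uniformly random logical state, and any $0<\eta\le1$,
\[
\Sf=\frac{8n}9,\qquad\Sm=\frac{n2^{n-1}}{2^n-1}.
\]
H-ordering with any period $h>0$ attains $\Sm$.
\end{theo}

\begin{proof}
The stated value of $\Sm$ is Eq.~(\ref{star}). The distances $\xi_k$ of H-ordering are nonincreasing, so the mean-time argument applies unchanged.

To bound $\Sf$ from above, fix a set $J$ of three labels. By Eq.~(\ref{minor}), the drift of $G_J^{1/3}$ is $-\frac12G_J^{1/3}\sum_r\nu_r$. Here $\nu_r$ is the variance of the three eigenvalues of the $r$th observable compressed to the range of $\Pi$. Three numbers in $[-\frac12,\frac12]$ have variance at most $2/9$, so $e^{nt/9}G_J^{1/3}$ is a submartingale. By Eq.~(\ref{had}), $\exp f^J_{1/3}\ge\E'G_J^{1/3}$. Since $p(\frac13)=2n/9$, Lemma~\ref{end} and optional stopping give $\E L_{(2)}\ge ce^{-nt/9}/\sqrt{1+t}$.

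To bound $\Sf$ from below, take $a=\frac13$ in Lemma~\ref{step} and rank the labels by $w$. Place ranks $2j-1$ and $2j$ at opposite corners of the cube. Then $|\sum_iw_ix_i|\le R\alpha$, where
\[
\alpha=w_1-w_2+w_3-\cdots\le\min\{w_1,1-2w_2\}.
\]
Lemma~\ref{step} shows that $w_1\le\frac13$ or $w_2\ge\frac13$, so $\alpha\le\frac13$. Hence $\Var(w)\ge\frac89R^2=2n/9$, and Eq.~(\ref{ach}) with $M\to\infty$ finishes the proof.
\end{proof}

This value of $\Sm$ coincides with Tilloy's log-infidelity speed-up for random permutations~\cite{Til}. It also shows that the fit $0.718n$, obtained for small registers in Ref.~\cite{CWJ}, does not give the asymptotic speed-up. The factor $8/9$ has a classical counterpart: it is the weak-signal limit of the ratio of Berlekamp's exponent~\cite{Ber} to the exponent for two messages.

To summarize, for $d\ge9$ equally spaced levels, periodic Z-ordering achieves the largest speed-up that unitary feedback allows, both at a fixed time and in the mean time. The two optimal speed-ups for a register are also determined. We have not found the exact fixed-time value for $d=4,6,8$, where our bounds differ by four times the last term of Eq.~(\ref{pq}).

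\begin{thebibliography}{99}
\bibitem{Jac} K. Jacobs, Phys. Rev. A {\bf 67}, 030301(R) (2003).
\bibitem{CJ} J. Combes and K. Jacobs, Phys. Rev. Lett. {\bf 96}, 010504 (2006).
\bibitem{CWJ} J. Combes, H. M. Wiseman and K. Jacobs, Phys. Rev. Lett. {\bf 100}, 160503 (2008); arXiv:0712.3620.
\bibitem{CWS} J. Combes, H. M. Wiseman and A. J. Scott, arXiv:0908.0198.
\bibitem{CDW} J. Combes, A. Denney and H. M. Wiseman, arXiv:1410.8203.
\bibitem{Til} A. Tilloy, arXiv:1511.06555.
\bibitem{Liu} J. Liu, Z. Wang, F. Li and D. Ma, arXiv:2607.07434.
\bibitem{Che} H. Chernoff, Ann. Math. Statist. {\bf 30}, 755 (1959).
\bibitem{NAV} S. Nitinawarat, G. K. Atia and V. V. Veeravalli, IEEE Trans. Autom. Control {\bf 58}, 2451 (2013).
\bibitem{Ber} E. R. Berlekamp, {\em Block Coding with Noiseless Feedback}, Ph.D. thesis, MIT (1964).
\bibitem{JS} K. Jacobs and D. A. Steck, Contemp. Phys. {\bf 47}, 279 (2006).
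\bibitem{BG} A. Barchielli and M. Gregoratti, {\em Quantum Trajectories and Measurements in Continuous Time} (Springer, 2009).
\bibitem{WR} H. M. Wiseman and J. F. Ralph, New J. Phys. {\bf 8}, 90 (2006).
\bibitem{RY} D. Revuz and M. Yor, {\em Continuous Martingales and Brownian Motion}, 3rd ed. (Springer, 1999), Chap. V.
\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, {\em Game-Theoretical Control Problems} (Springer, 1988).
\end{thebibliography}

\end{document}
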